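\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Flow Time Scheduling with Prediction Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm with a prediction portfolio is given $k$ predictors and must compete with the best of them on every instance. In non-clairvoyant scheduling this has been studied for total completion time with all jobs released together, where predictions can save at most a factor of two. We determine the cost of a portfolio for total flow time with online arrivals on a single machine, where the best competitive ratio without predictions is $\Theta(\log n)$.

The cost is doubly logarithmic. We give a randomized algorithm that is $O(\mu+\log\log k)$-competitive whenever some predictor estimates the job sizes with distortion $\mu$, and we show that this is optimal. The dependence on $k$ is the same when the predictors only rank the jobs. If the accurate predictor changes $s$ times during the input, the optimal ratio grows by an additive $\Theta(\log s)$. The algorithm does not know $\mu$, $s$ or $n$. Deterministic algorithms pay exponentially more: when one predictor is exact, their optimal ratio is $\Theta(\log k/\log\log k)$.
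\end{abstract}

\section{Introduction}

Algorithms with predictions use learned advice to get around worst-case lower bounds~\cite{MV}. Most results in the area are stated for one predictor. A practitioner usually has many, and does not know which one suits the input at hand. Dinitz, Im, Lavastida, Moseley and Vassilvitskii~\cite{DILMV} call such a collection a \emph{portfolio}, and ask for algorithms that compete with its best member on each instance. A larger portfolio is more likely to contain a good predictor, but it also makes that predictor harder to find. They bound the resulting cost for three problems and ask how the trade-off behaves elsewhere.

One of their problems is non-clairvoyant scheduling with all jobs present at time $0$. There Round-Robin is already $2$-competitive. Knowledge of job sizes matters far more when jobs arrive over time and the objective is \emph{total flow time}. With known sizes, Shortest Remaining Processing Time is optimal~\cite{Schrage}. With unknown sizes, the best randomized ratio for $n$ jobs is $\Theta(\log n)$~\cite{MPT,BL}. With a single predictor of multiplicative distortion $\mu$, it is $\Theta(\mu)$~\cite{ALT22,GKPW}.

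It is not obvious that a portfolio can be used for this objective. The usual method is to follow one predictor until it has cost too much and then to switch. Since sizes are hidden, however, we cannot simulate the predictors that we do not follow. Moreover, a scheduler that falls behind may never recover: if work keeps arriving at the speed of the machine, the extra jobs stay in the system indefinitely. The algorithm must therefore be competitive at every moment, including while it is still learning.

\paragraph{Previous work on multiple predictions.}
The known costs of a portfolio are typically logarithmic or polynomial in $k$. The cost is logarithmic for randomized combinations of online algorithms~\cite{ABM}, for online covering~\cite{AGKP} and for load balancing~\cite{DILMV}. It is polynomial for competing with dynamic combinations in metrical task systems~\cite{ACEPS} and for black-box warm starts~\cite{BS}. Eli\'a\v{s} et al.~\cite{EKMM} learn a hypothesis while the algorithm runs, as we do. Their scheduling results, like those of~\cite{DILMV}, concern total completion time.

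For flow time, a job with $k$ candidate sizes can be read as a sequence of at most $k$ operations. The result of Lindermayr et al.~\cite{LSSS} then gives a ratio of $O(k^2)$ when some predictor is exact. Apart from the $O(\log n)$ bound that ignores the predictions, we know of no other guarantee for a portfolio.

\subsection{Our Results and Contributions}

\paragraph{Randomized Scheduling.}
Our main result, proved in Section~\ref{sec:rand}, is an algorithm with competitive ratio
\[
O(\mu+\log\log k)
\]
whenever one of the $k$ predictors has distortion $\mu$. Thus doubly exponentially many predictors, $k=2^{2^{O(\mu)}}$, can be used with no asymptotic loss. The portfolio may even be an entire untrained model class. If the models are described by $d$ bits and one of them has constant distortion, the ratio is $O(\log d)$.

The same algorithm accepts predicted permutations, the form of advice used in~\cite{LM,DILMV}. If some permutation misorders only jobs whose sizes are within a factor $\nu$, the ratio is $O(\nu^2+\log\log k)$. The algorithm also tracks a changing environment. If the input splits into $s$ intervals, each with its own accurate predictor, the ratio grows by an additive $O(\log s)$. In particular, it is $O(\log n)$-competitive however bad the predictions are.

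\paragraph{Deterministic Scheduling.}
In Section~\ref{sec:det} we give a deterministic $O(\log k/\log\log k)$-competitive algorithm for portfolios that contain an exact predictor.

\paragraph{Lower Bounds.}
Section~\ref{sec:lower} shows that both $\mu+\log s+\log\log k$ and the deterministic bound are optimal up to constant factors. For permutations our dependence on $k$ is optimal, but we do not know whether the square in $\nu^2$ is needed.

\paragraph{Techniques.}
A multilevel feedback scheduler pauses each job at a sequence of \emph{checkpoints}, and it is harmed when it pauses a job just before the job would finish. Drawing checkpoints with an exponential lower tail of rate $a$ costs a factor $O(a)$ and protects almost every job~\cite{KP,BL}. The exceptions are jobs whose size is just above the lowest possible checkpoint, which we call the \emph{floor}. Such a job is paused with probability about $e^{-a}$, and this is why $a$ is usually taken to be $\Theta(\log n)$.

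We use the predictions only to place the floor. When the floor is misplaced, the job almost always finishes and so reveals the mistake. A halving learner makes only $O(\log k)$ such mistakes, so $a=O(\log\log k)$ is enough.

The main difficulty is that the set of jobs alive at a given time depends on the same coins that are meant to protect those jobs. A union bound over times or size scales would bring back a dependence on $n$. We prove a stability property instead (Lemma~\ref{lem:stable}): a backlog at some scale forces a certificate at that scale in every run that shares the earlier coins. This lets us expose the remaining coins at a stopping time.

\subsection{Related Work}

Azar, Leonardi and Touitou~\cite{ALT21,ALT22} introduced flow time with distorted size estimates. Gupta, Kumar, Panigrahi and Wang~\cite{GKPW} obtained the optimal ratio $O(\mu)$ deterministically, by balancing a stack of started jobs against a queue of untouched ones. Lindermayr et al.~\cite{LSSS} applied this rule to pieces of jobs, and~\cite{GKLSY} studies estimates that arrive during processing. The scheduler of Section~\ref{sec:check} is this balancing rule with different constants, and Lemma~\ref{lem:cut} is a form of the volume bounds in these papers.

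Exponentially distributed checkpoints are due to Kalyanasundaram and Pruhs~\cite{KP}, and their optimal analysis to Becchetti and Leonardi~\cite{BL}. Our learners use halving and multiplicative weights~\cite{Lit,LW}. Our lower bounds adapt the instances of Motwani, Phillips and Torng~\cite{MPT}. All proofs below are self-contained.

\section{Flow Time and Checkpoint Schedules}\label{sec:check}

\subsection{Problem Definition and Predictions}

Jobs $1,\dots,n$ have release times $0\le r_1\le\dots\le r_n$ and sizes $p_j\ge1$. Any known positive lower bound on the sizes would do equally well. One machine processes the jobs preemptively, and $p_j$ is revealed only when $j$ finishes. A job is \emph{alive} from its release until it finishes. The total flow time is the integral over time of the number of alive jobs. The input does not depend on the algorithm's coins. Logarithms are base $2$, and inside asymptotic notation they are taken to be at least $1$.

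When job $j$ is released, each predictor $\ell\in[k]$ announces a score $q_{\ell,j}>0$. This may be an estimate of $p_j$, or just the position of $j$ in a predicted permutation.

\begin{definition}
The \emph{size distortion} and the \emph{order distortion} of predictor $\ell$ on a set $I$ of jobs are, respectively,
\[
\max_{j,j'\in I}\frac{p_j/q_{\ell,j}}{p_{j'}/q_{\ell,j'}}
\qquad\text{and}\qquad
\max\Big\{\frac{p_j}{p_{j'}} : j,j'\in I,\ q_{\ell,j}\le q_{\ell,j'}\Big\}.
\]
The portfolio is \emph{$(\mu,s)$-accurate} if $[n]$ can be split into at most $s$ intervals, on each of which some predictor has size distortion at most $\mu$ or order distortion at most $\sqrt\mu$.
\end{definition}

Size distortion is at most the distortion as defined in~\cite{ALT22,GKPW}. Both distortions equal $1$ on a single job. Hence an arbitrarily mispredicted job adds at most $2$ to $s$, and every portfolio is $(1,n)$-accurate.

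\subsection{Checkpoint Schedules}

Suppose that each job has an unbounded sequence of checkpoints $0=x_{j,0}<x_{j,1}<\cdots$ with $x_{j,i}\le 2^{i+1}$. The \emph{chunk of level $i$} of job $j$ is its processing from $x_{j,i-1}$ to $\min\{p_j,x_{j,i}\}$. The \emph{level} of an alive job is the level of its first uncompleted chunk.

The scheduler keeps a stack of \emph{open} chunks and always runs the top one. An alive job without an open chunk is \emph{waiting}. When a chunk ends it is popped, and its job either finishes or waits at the next level. Let $D$ be the height of the stack and $W$ the number of waiting jobs. After each release or end of a chunk, with simultaneous events handled together, we apply the following rule.

\begin{quote}
Let $j$ be a waiting job of minimum level. Open its chunk and push it if $W>\lceil D/2\rceil$ and every chunk on the stack has a higher level than $j$.
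\end{quote}

In this section ties may be broken arbitrarily. A chunk is opened only when no alive job has a lower level, and it starts running at once. The rule preserves $W\ge\lfloor D/2\rfloor$, so at most $3W+1$ jobs are alive. The machine idles only when no job is alive, and we regard it as idle before time $0$.

Call a time $\tau$ \emph{blocked} if just before $\tau$ the machine runs a chunk while a job of lower level is alive. We number the positions of the stack from the bottom, starting at $1$.

\begin{lemma}\label{lem:block}
A chunk in an even position never runs while a job of lower level is alive. If $\tau$ is blocked, there is a time $c(\tau)<\tau$ with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Throughout $[c(\tau),\tau)$ the machine runs jobs released in this interval.
\item Just before $\tau$, exactly two jobs released in this interval are alive: the running job $u(\tau)$ and a waiting job $g(\tau)$.
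\item Every other job alive just before $\tau$ has a higher level than every chunk run in $[c(\tau),\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
When a chunk is pushed into position $2d$, at least $d$ waiting jobs remain, none of lower level. They cannot be opened while this chunk is on the stack. If the chunk is on top and a job of lower level is alive, then $W\ge d+1$, and the rule pushes another chunk. This proves the first claim.

So just before a blocked time $\tau$ we have $D=2d+1$ and $W\le d+1$ for some $d$. Let $c(\tau)$ be the end of the last period before $\tau$ in which the chunk $w$ in position $2d$ ran. If $d=0$, use the last idle period instead. Just before $c(\tau)$ the alive jobs are the $2d$ on the stack and at least $d$ waiting jobs, none with a level below that of $w$. During $[c(\tau),\tau)$ only chunks above $w$ run, so these jobs are untouched. This gives (i) and (iii). It also leaves room for only one more waiting job, which gives (ii).
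\end{proof}

Fix a time $t$ and discard all jobs released after $t$. Let $O$ be the set of jobs alive at $t$ in an optimal schedule. Let $e_j$ be the processing that our schedule has given $j$ by time $t$, and let $\rho_j=p_j-e_j$. The jobs outside $O$ with $r_j\ge\tau$ have total size at most $t-\tau$. Therefore
\begin{equation}\label{eq:vol}
\sum_{j\notin O,\ r_j\ge\tau}\rho_j\ \le\ \text{the time in $[\tau,t)$ that we do not spend on these jobs.}
\end{equation}

Let $t_i\le t$ be the earliest time such that the machine runs chunks of level at most $i$ throughout $[t_i,t)$. Every job that runs in this period has $e_j\le2^{i+1}$. If a job of level at most $i$ is alive just before $t_i$, then $t_i$ is blocked. By Lemma~\ref{lem:block} this job is then unique, and we call it $g_i$. It is the only job released before $t_i$ that can run in $[t_i,t)$, so \eqref{eq:vol} gives
\begin{equation}\label{eq:ti}
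\sum_{j\notin O,\ r_j\ge t_i}\rho_j\ \le\ 2^{i+1}+\sum_{o\in O,\ r_o\ge t_i}e_o .
\end{equation}
We cannot afford the term $2^{i+1}$ at every level. The next lemma removes it.

\begin{lemma}\label{lem:cut}
There are a set $O^+\supseteq O$ with $|O^+|\le3|O|$ and times $\tau_i\le t$ such that the following hold for every level $i$, where
\[
Y_i=\sum_{j\notin O,\ r_j\ge\tau_i}\rho_j
\qquad\text{and}\qquad
B_i=\sum_{j\in O^+,\ e_j\le2^{i+1}}e_j .
\]
\begin{enumerate}[label=(\alph*),nosep]
\item Every job outside $O^+$ that is alive at $t$ with level at most $i$ has $r_j\ge\tau_i$.
\item $Y_i\le B_i$.
\item Either $\tau_i\ge t_i$, or $Y_i\le\sum_{o\in O,\,r_o\ge t_i}e_o$.
\end{enumerate}
Moreover, $\sum_i B_i/2^i\le12|O|$.
\end{lemma}
\begin{proof}
For $o\in O$, let $\sigma_o$ be the last blocked time $\tau\le t$ with $c(\tau)\le r_o<\tau$, if there is one. Form $O^+$ by adding all the jobs $u(\sigma_o)$ and $g(\sigma_o)$ to $O$. For each level $i$ there are three cases.

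Case 1: $g_i$ does not exist. Take $\tau_i=t_i$. Then (a) and (c) hold. Only jobs released at or after $t_i$ run in $[t_i,t)$, so \eqref{eq:vol} gives (b).

Case 2: $g_i$ exists and no job of $O$ is released in $[c(t_i),t_i)$. Take $\tau_i=c(t_i)$. Then (a) holds, since $g_i$ is released in this interval. Throughout $[\tau_i,t)$ the machine runs jobs released at or after $\tau_i$, and those in $O$ are released at or after $t_i$. So \eqref{eq:vol} gives (b) and (c).

Case 3: $g_i$ exists and some $o\in O$ is released in $[c(t_i),t_i)$. Then $\sigma_o\ge t_i$, and we take $\tau_i=\sigma_o$, so (c) holds. Since $c(\sigma_o)<t_i\le\sigma_o$, a chunk of level above $i$ runs during $[c(\sigma_o),\sigma_o)$. By Lemma~\ref{lem:block}(iii), only $u(\sigma_o)$ and $g(\sigma_o)$ can be alive with level at most $i$ just before $\sigma_o$. This gives (a). It also shows that the time counted in \eqref{eq:vol} is spent on jobs of $O^+$. These jobs have $e_j\le2^{i+1}$, which gives (b).

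Finally, each job of $O^+$ contributes at most $4$ to $\sum_iB_i/2^i$.
\end{proof}

By (a) and (b), if $O$ is empty then no job is alive in our schedule at time $t$.

\section{Randomized Scheduling with $k$ Predictions}\label{sec:rand}

\begin{theorem}\label{thm:main}
There is a randomized non-clairvoyant algorithm that is $O(\mu+\log s+\log\log k)$-competitive for total flow time on every input with a $(\mu,s)$-accurate portfolio of $k$ predictors. The algorithm does not know $\mu$, $s$ or $n$.
\end{theorem}

\subsection{Algorithm}

We run the checkpoint scheduler and break ties by job index. This gives the following \emph{first-in, first-out property}: when job $j$ opens its chunk of level $i$, every earlier job has finished or has level above $i$.

Each job $j$ draws one uniform coin $U_j\in(0,1)$. Each level $i$ has its own learner, which considers all jobs in index order, including those that finish at lower levels. Let $m_{j,i}$ be the number of mistakes that learner $i$ records on the jobs before $j$, and let $\kappa(m)=64+2\ln(1+m)$. The checkpoint $x_{j,i}$ is defined in three steps.

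\paragraph{Step 1. Choosing a Floor.}
The learner works in phases. At the start of a phase it sets $\alpha=\kappa(m)$, where $m$ is its current number of mistakes. Until the first mistake of the phase it uses the floor $f_{j,i}=2^i/\sqrt\alpha$. The job $j_0$ of this first mistake is the \emph{pivot}. The learner then creates an expert $(\ell,d)$ for each $\ell\in[k]$ and each integer $d$ with $|d|\le\log\alpha$. On a later job $j$, this expert votes for the floor
\[
2^i/4\ \text{ if } q_{\ell,j}\le2^dq_{\ell,j_0},
\qquad\qquad
2^i/\alpha\ \text{ otherwise.}
\]
The floor $f_{j,i}$ is chosen by a majority vote of the remaining experts, with ties going to $2^i/4$.

\paragraph{Step 2. Drawing the Checkpoint.}
Let $a_{j,i}=\max_{i'\le i}\kappa(m_{j,i'})$ and $z_{j,i}=\max_{i'\le i}f_{j,i'}$. Set
\[
x_{j,i}=z_{j,i}+2^i\,w(a_{j,i},U_j),
\qquad\text{where}\qquad
w(a,U)=\tfrac1a\ln\big(1+U(e^a-1)\big).
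\]
The variable $w(a,U_j)$ has density $ae^{aw}/(e^a-1)$ on $(0,1)$.

\paragraph{Step 3. Recording Mistakes.}
A floor $f$ is \emph{wrong} for $j$ if $f<p_j\le2f$. The learner records a mistake on $j$ if $f_{j,i}$ is wrong for $j$ and $p_j\le x_{j,i}$. On each mistake after the pivot it deletes the experts that voted for $f_{j,i}$. When no expert is left, a new phase begins.

\medskip
The function $w(a,U)$ is nondecreasing in $a$, because it is the logarithm of the $L^a$ norm of a variable that equals $e$ with probability $U$ and $1$ otherwise. So the checkpoints of a job increase strictly. We also have
\begin{equation}\label{eq:floor}
2^i/a_{j,i}\le f_{j,i}\le2^i/4
\qquad\text{and}\qquad
2^i/a_{j,i}\le x_{j,i}\le2^{i+1}.
\end{equation}

The algorithm is online. By the first-in, first-out property, when $j$ opens its chunk of level $i$, each earlier job $j'$ has either revealed its size or is known to have $p_{j'}>x_{j',i}$. This is all that learners $1,\dots,i$ need.

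Note also that the definitions do not refer to the timing of the schedule. For a fixed input, $f_{j,i}$, $z_{j,i}$ and $a_{j,i}$ are functions of $U_1,\dots,U_{j-1}$.

\subsection{Analysis of the Learners}

\begin{lemma}\label{lem:A}
There is a number $A=O(\mu+\log s+\log\log k)$ such that $a_{j,i}\le A$ for all $j$, all $i$ and all values of the coins.
\end{lemma}
\begin{proof}
Fix a level $i$. Consider a phase with $\alpha\ge64\mu$ whose mistakes, including the pivot, all lie in one of the $s$ intervals. Let $\ell$ be the accurate predictor for that interval. We exhibit an expert whose vote is never wrong on the interval, so that the phase does not end. Recall that $2^i/\sqrt\alpha<p_{j_0}\le2^{i+1}/\sqrt\alpha$.

Suppose that $\ell$ has order distortion at most $\sqrt\mu$, and consider the expert $(\ell,0)$. If it votes for $2^i/4$, then $p_j\le\sqrt\mu\,p_{j_0}\le2^i/4$. If it votes for $2^i/\alpha$, then $p_j\ge p_{j_0}/\sqrt\mu>8\cdot2^i/\alpha$. Neither vote is wrong.

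Suppose instead that $\ell$ has size distortion at most $\mu$. Rescaling its scores does not change the votes, so assume that $p_j\le q_{\ell,j}\le\mu p_j$ on the interval. Choose $d$ with $2^i/8<2^dq_{\ell,j_0}\le2^i/4$. Then $\sqrt\alpha/(16\mu)<2^d<\sqrt\alpha$, so $(\ell,d)$ is an expert. If it votes for $2^i/4$, then $p_j\le q_{\ell,j}\le2^i/4$. Otherwise $p_j>2^i/(8\mu)\ge8\cdot2^i/\alpha$. Again neither vote is wrong.

Hence each completed phase with $\alpha\ge64\mu$ straddles a boundary between intervals, and there are at most $s-1$ such phases. At most $e^{32\mu}$ phases have $\alpha<64\mu$. Every mistake after the pivot deletes at least half of the remaining experts. So the learner's total number $M$ of mistakes satisfies
\[
M\le(e^{32\mu}+s)\Big(2+\log k+\log\big(2\log\kappa(M)+1\big)\Big).
\]
For $M\ge1$ the last factor is $O(\sqrt M\log k)$. Thus $\sqrt M=O((e^{32\mu}+s)\log k)$, which gives the required bound on $\kappa(M)$.
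\end{proof}

Fix $t$ and $O$ as in Section~\ref{sec:check}. A job $j\notin O$ is a \emph{survivor of level $i$} if $p_j>x_{j,i}$, and its \emph{residual} is $p_j-x_{j,i}$. This definition does not require the job to have reached the checkpoint by time $t$.

We next show that the last few survivors are unlikely to have small residuals. For an index $b$ and $y\in(0,\infty]$, let $\xi(i,b,y)$ be the largest $N\ge0$ such that there are at least $N$ survivors of level $i$ with index at least $b$, and the last $N$ of them have total residual at most $\min\{y,\,N2^i/(32A)\}$.

\begin{lemma}\label{lem:surv}
$\E[\xi(i,b,y)\mid U_1,\dots,U_{b-1}]=O(\log A)\cdot\min\{1,Ay/2^i\}$.
\end{lemma}
\begin{proof}
Fix $U_1,\dots,U_{b-1}$ and consider only jobs $j\ge b$. Let $\delta=\min\{1,Ay/2^i\}$. Call $j$ \emph{exposed} if $z_{j,i}<p_j\le z_{j,i}+2^i/a_{j,i}$. Let $X$ be the number of exposed survivors with residual at most $y$.

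\emph{Exposed jobs.} The earlier coins determine whether $j$ is exposed. Given these coins, the density in Step~2 shows that an exposed job is counted in $X$ with probability at most $3\delta e^{-a_{j,i}}$.

Write $z_{j,i}=f_{j,i'}$ with $i'\le i$. By \eqref{eq:floor} we have $2^i/a_{j,i}\le f_{j,i'}\le2^{i'}/4$. Hence $i-i'\le\log A$, and if $j$ is exposed then $f_{j,i'}$ is wrong for $j$. Also $e^{-a_{j,i}}\le(1+m_{j,i'})^{-2}$.

A wrong floor at level $i'$ is recorded whenever $w(a_{j,i'},U_j)\ge1/4$, and this has conditional probability at least $1/2$. The value of $m_{j,i'}$ is different at each recorded mistake. So for each $i'$,
\[
\E\sum_{j:\ f_{j,i'}\text{ is wrong for }j}(1+m_{j,i'})^{-2}\ \le\ 2\sum_{m\ge0}(1+m)^{-2}<4 .
\]
Summing over $i'$ gives $\E X=O(\delta\log A)$.

\emph{Other survivors.} For each job in turn, reveal whether it is a survivor of level $i$, and reveal its coin only if it is not. No learner of level at most $i$ records a mistake on a survivor. So the revealed data determine every $z_{j,i}$ and $a_{j,i}$. Given these data, the coins of the survivors are independent, each conditioned only on $x_{j,i}<p_j$.

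For an unexposed survivor, $x_{j,i}$ then has density proportional to $\exp(a_{j,i}x/2^i)$ on an interval of length at least $2^i/a_{j,i}$. This density is at most $2A/2^i$. So the last $N$ unexposed survivors have total residual at most $V$ with probability at most
\[
(2AV/2^i)^N/N!\ \le\ \big(2eAV/(N2^i)\big)^N .
\]

If $\xi>2X$, then more than half of the last $\xi$ survivors are unexposed. So for some $N>\xi/2$, the last $N$ unexposed survivors have total residual at most $\min\{y,N2^i/(16A)\}$. For a given $N$ this has probability at most $6\delta(e/8)^{N-1}$. Hence
\[
\E\xi\ \le\ 2\E X+\sum_{N\ge1}12N\delta(e/8)^{N-1}\ =\ O(\delta\log A).\qedhere
\]
\end{proof}

\subsection{Analysis of the Algorithm's Performance}

Lemma~\ref{lem:surv} loses an additive term at each level, and the number of levels is unbounded. We will show that this loss is needed, in effect, at only $O(|O|\log A)$ levels. To do so we compare the runs of the algorithm under different coin vectors, which we denote by $\omega$ and $\omega'$.

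Let $\Delta=\lceil\log A\rceil+4$. By \eqref{eq:floor}, in every run,
\begin{equation}\label{eq:deep}
\text{a job that has finished or has level above $i+\Delta$ has received at least }\min\{p_j,2^{i+4}\}.
\end{equation}
Define the \emph{reach} of job $j$ as $h_j=\sup_\omega e_j(\omega)$. Let $h_j^+=\max_{j'>j}h_{j'}$, or $0$ if $j$ is the last job. These quantities are not random.

\begin{lemma}\label{lem:reach}
If $r_j\ge t_i(\omega)$ for some $\omega$, then $h_j\le2^{i+\Delta+1}$.
\end{lemma}
\begin{proof}
Write $t_i=t_i(\omega)$. If the claim fails, then in some run $j$ opens a chunk of level above $i+\Delta$ at a time $\tau<t$. Let $P$ be the sum of $\min\{p_{j'},2^{i+1}\}$ over the jobs $j'\ne j$ released in $[t_i,\tau]$. In that run, \eqref{eq:deep} applies at time $\tau$ to $j$ and to all these jobs, so $\tau-t_i\ge P+2^{i+4}$.

In the run $\omega$, the machine spends all of $[t_i,\tau)$ on these jobs, on $j$ and on $g_i$, and it gives each at most $2^{i+1}$. So $\tau-t_i\le P+2^{i+2}$, a contradiction.
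\end{proof}

The \emph{scales} of a run are the numbers $e_j$, $p_j$, $h_j$ and $h_j^+$ for $j\in O^+$, counted with multiplicity. There are at most $12|O|$ of them. Let $Z_i$ be the sum of the scales that are at most $2^{i+\Delta+1}$, and note that $B_{i+\Delta}\le Z_i$. Let $\theta_i=2^{i-1}/A$.

\begin{lemma}[Stability]\label{lem:stable}
Suppose that in the run $\omega$ a job $v\notin O^+$ is waiting at level $i\ge2$ at time $t$. Let $S$ be the set of survivors of level $i-1$ with index at least $v$, and let $Q$ be their total residual. Then $Q\le B_i(\omega)$. Moreover, every $\omega'$ that agrees with $\omega$ on $U_1,\dots,U_{v-1}$ satisfies
\[
Z_i(\omega')\ge\min\{Q/2,\ \theta_i\}.
\]
\end{lemma}
\begin{proof}
Unprimed quantities refer to $\omega$ and primed ones to $\omega'$. By the first-in, first-out property, no job of $S$ has opened its chunk of level $i$. So Lemma~\ref{lem:cut} gives $Q\le\sum_{j\in S}\rho_j\le Y_i\le B_i$.

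Write $Z=Z_i(\omega')$ and $O'=O^+(\omega')$. We assume $Z<\theta_i$ and prove $Q\le2Z$. By this assumption, no scale of $\omega'$ lies in the range $R=[\theta_i,\,2^{i+\Delta+1}]$. Lemma~\ref{lem:reach} gives
\begin{equation}\label{eq:Z}
\sum_{j\in O',\ r_j\ge t_i}e_j\ \le\sum_{j\in O',\ r_j\ge t_i}h_j\ \le\ Z .
\end{equation}
Recall that $O\subseteq O'$. If $\tau_i<t_i$, then Lemma~\ref{lem:cut}(c) and \eqref{eq:Z} give $Q\le Z$, and we are done. So assume that $\tau_i\ge t_i$, and hence $r_v\ge t_i$.

\emph{No job of $S$ is in $O'$.} By \eqref{eq:ti} and \eqref{eq:Z}, each $j\in S$ has $\rho_j\le2^{i+1}+Z$. Thus $\theta_i\le x_{j,i-1}<p_j\le2^{i+3}$. So $p_j\in R$, and therefore $j\notin O'$.

\emph{The job $g=g_i$, if it exists, is not in $O'$.} It is enough to show that $h_g^+\in R$. Since $v>g$, we have $h_g^+\ge e_v\ge\theta_i$. For the upper bound, take any $j>g$. If $r_j\ge t_i$, Lemma~\ref{lem:reach} applies. Otherwise, by the first-in, first-out property, $j$ opened only chunks of level below $i$ before $t_i$. Just before $t_i$ the only alive job of level at most $i$ is $g$. So $j$ has already finished, and $h_j\le p_j\le2^i$.

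\emph{Comparing the runs.} Let $J$ consist of $S$ and all jobs that run during $[r_v,t)$ in $\omega$. The two schedules agree before $r_v$, and $\omega$ spends all of $[r_v,t)$ on $J$. Hence $\sum_{j\in J}(e_j-e_j')\ge0$, and so
\[
Q\ \le\ \sum_{j\in S}\rho_j\ \le\ \sum_{j\in S}\rho'_j+\sum_{j\in J\setminus S}(e_j-e'_j).
\]
We split the terms on the right into three groups.
\begin{itemize}[nosep]
\item The jobs in $O'$ are not in $S$ and differ from $g_i$, so they are released at or after $t_i$. By \eqref{eq:Z}, their terms sum to at most $Z$.
\item Consider a job outside $O'$ that in $\omega'$ has finished or has level above $i+\Delta$. By \eqref{eq:deep}, it has $e_j'\ge\min\{p_j,2^{i+4}\}\ge e_j$. If it is in $S$, then $p_j\le2^{i+3}$ forces $\rho'_j=0$. So its term is at most $0$.
\item Every other job is outside $O'$ and is alive in $\omega'$ with level at most $i+\Delta$. Its term is at most $\rho'_j$. By Lemma~\ref{lem:cut} applied to $\omega'$, these terms sum to at most $B'_{i+\Delta}\le Z$.
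\end{itemize}
Thus $Q\le2Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that the expected number of jobs alive at time $t$ is $O(A)\,|O|$. Integrating over $t$ and applying Lemma~\ref{lem:A} then proves the theorem. We may assume that $O\ne\emptyset$.

Let $N_i$ be the number of jobs outside $O^+$ that are waiting at level $i$. At most $3W+1$ jobs are alive and $W\le3|O|+\sum_iN_i$, so it suffices to bound $\E\sum_iN_i$. Since sizes are at least $1$, Lemma~\ref{lem:cut} gives $N_1\le B_1$.

For $i\ge2$ and an integer $r\ge0$, let $F_{i,r}$ be the event $Z_i\ge2^{-r-1}\theta_i$. Let $T_{i,r}$ be the least index $b$ with $\Pr[F_{i,r}\mid U_1,\dots,U_{b-1}]=1$, or $\infty$ if there is none. The event $T_{i,r}=b$ depends only on $U_1,\dots,U_{b-1}$, and $\Pr[T_{i,r}<\infty]\le\Pr[F_{i,r}]$. Put $y_{i,0}=\infty$, and $y_{i,r}=2^{1-r}\theta_i$ for $r\ge1$. We claim that
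\begin{equation}\label{eq:N}
N_i\ \le\ 64A\,B_i/2^i+\sum_{r\ge0:\ T_{i,r}<\infty}\xi(i-1,\,T_{i,r},\,y_{i,r}).
\end{equation}

Suppose that $N_i>0$. Apply Lemma~\ref{lem:stable} to the first job $v$ counted in $N_i$, and note that $N_i\le|S|$. If $Q\ge|S|\,2^{i-1}/(32A)$, then $Q\le B_i$ shows that the first term in \eqref{eq:N} is enough. Otherwise, let $r\ge0$ be the least integer with $Q\ge2^{-r}\theta_i$, so that $Q\le y_{i,r}$. The lemma shows that $F_{i,r}$ holds for all values of the coins from $U_v$ onward. Hence $T_{i,r}\le v$, and so $|S|\le\xi(i-1,T_{i,r},y_{i,r})$. This proves \eqref{eq:N}.

Now condition on the value of $T_{i,r}$ and on the coins before it, and apply Lemma~\ref{lem:surv}. The term with index $r$ in \eqref{eq:N} has expectation at most $O(\log A)\,2^{-r}\Pr[F_{i,r}]$. In every run, the number of levels $i$ for which $F_{i,r}$ holds is at most
\[
\sum_i\min\{1,\,A\,2^{r+2-i}Z_i\}
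\ \le\sum_{\text{scales }y}\ \ \sum_{i:\ 2^{i+\Delta+1}\ge y}\min\{1,\,A\,2^{r+2-i}y\}
\ =\ O(r+\log A)\,|O| .
\]
Summing \eqref{eq:N} over $i$ and using $\sum_iB_i/2^i\le12|O|$, we obtain
\[
\E\sum_iN_i\ \le\ O(A)\,|O|+\sum_{r\ge0}O(\log A)\,2^{-r}(r+\log A)\,|O|\ =\ O(A)\,|O|.\qedhere
\]
\end{proof}

\section{Deterministic Scheduling with $k$ Predictions}\label{sec:det}

A deterministic algorithm cannot count on discovering its mistakes in time. Instead, we choose checkpoints so that no predictor believes that too many of the waiting jobs are nearly finished.

\begin{theorem}\label{thm:det}
There is a deterministic algorithm that is $O(\log k/\log\log k)$-competitive whenever some predictor $\ell$ has $q_{\ell,j}=p_j$ for all $j$.
\end{theorem}
\begin{proof}
Let $\beta=\max\{4,\lceil(\log k)^{1/4}\rceil\}$ and $H=\beta^2$. We run the checkpoint scheduler, now breaking ties in favor of the job that most recently began to wait. The candidates for $x_{j,i}$ are the $H$ numbers $2^i(1+h/H)$ with $h=0,\dots,H-1$. Predictor $\ell$ \emph{objects} to a candidate $x$ if $x<q_{\ell,j}\le x+2^i/H$. It objects to at most one candidate.

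When $j$ opens its chunk of level $i$, its \emph{reference set} consists of the jobs that are then waiting at levels $i+1,i+3,i+5,\dots$. Give predictor $\ell$ the weight $\beta^{n_\ell}$, where $n_\ell$ is the number of jobs in the reference set to whose latest checkpoint $\ell$ objects. Choose a candidate whose objectors have at most a $1/H$ fraction of the total weight.

Fix $t$ and a parity. List the waiting jobs whose levels are at least $2$ and have this parity as $j_1,\dots,j_L$. Order them by decreasing level, and within a level by the time at which they began to wait. Suppose that $j_m$ waits at level $i+1$ and opened its last chunk at time $\tau$. We claim that its reference set at $\tau$ was $\{j_1,\dots,j_{m-1}\}$ with at most one job missing.

By the tie-breaking rule, no job of the reference set has been opened since $\tau$. So all of these jobs precede $j_m$ in the list. Any other predecessor must come from a chunk of level at least $i+2$ that ended after $\tau$. Such a chunk was already on the stack at $\tau$, and by Lemma~\ref{lem:block} it is in an odd position. The chunk beneath it is in an even position and cannot run before $t$. So there is at most one such chunk, which proves the claim.

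Let $\Phi_m$ be the sum of the weights computed from $\{j_1,\dots,j_m\}$, so that $\Phi_0=k$. By the claim, the weights computed from $\{j_1,\dots,j_{m-1}\}$ are between $1$ and $\beta$ times those that $j_m$ used. Hence $\Phi_m\le(1+\beta^2/H)\Phi_{m-1}=2\Phi_{m-1}$. It follows that the exact predictor objects to at most $(\log k+L)/\log\beta$ jobs in the list. Over both parities, it objects to at most $2\log k/\log\beta+W/2$ waiting jobs.

Every other job waiting at a level $i$ has $\rho_j\ge2^{i-1}/H$. By Lemma~\ref{lem:cut}, there are at most $3|O|+2H\sum_iB_i/2^i\le(3+24H)|O|$ such jobs. Thus $W=O(H|O|+\log k/\log\beta)$. No job is alive when $O=\emptyset$, so the theorem follows by integrating over $t$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds release $N$ jobs at time $0$, and then one unit job at each of the times $t,t+1,\dots,t+T-1$, where $T$ is very large. Every predictor gives the unit jobs the score $1$.

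Suppose that an algorithm has $R$ jobs with remaining size at least $1$ at time $t$. By time $t+x$ it can finish at most $\lfloor x\rfloor$ of these jobs and the unit jobs. So it has at least $R$ alive jobs throughout $[t,t+T)$. On the other hand, a schedule that leaves only $R^*$ jobs at time $t$ can keep at most $R^*+1$ jobs alive in this period, and its cost outside the period does not depend on $T$.

\begin{theorem}
For all $\mu$, $s$ and $k$, every randomized algorithm has competitive ratio $\Omega(\mu+\log s+\log\log k)$ on inputs with a $(\mu,s)$-accurate portfolio of $k$ predictors. The bound $\Omega(\log\log k)$ holds even if one predictor gives the exact sizes, or the exact order.
\end{theorem}
\begin{proof}
For a large integer $h$, let $N=2^{4h}$, $L=2^{3h}$ and $t=2(N-L)$. Draw the $N$ sizes independently with $\Pr[p_j=x]=2^{-x}$ for $x=1,2,\dots$. The predictions will not depend on these sizes.

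Fix a deterministic algorithm. Each completed unit of work finishes its job with probability $1/2$. So in expectation at least $N-t/2=L$ jobs are alive at time $t$. Given the history, each of them has remaining size at least $1$ with probability at least $1/2$. Thus $\E R\ge L/2$.

Let $\mathcal E$ be the event that the total size is at most $2N+L$, at least $L$ jobs have size at least $h$, and all sizes are at most $8h$. By Chebyshev's inequality and a union bound, $\mathcal E$ fails with probability $O(N^{-1/2})$. So $\E[R\mid\mathcal E]\ge L/2-O(\sqrt N)\ge L/4$. On $\mathcal E$, an offline schedule can postpone $\lceil3L/h\rceil$ jobs of size at least $h$ and finish the rest by time $t$. Yao's principle, applied to the distribution conditioned on $\mathcal E$, gives a lower bound of $\Omega(h)$.

It remains to supply the portfolio. A single predictor that always says $1$ is $(8h,1)$-accurate, and it is also $(1,N+1)$-accurate. This gives the bounds $\Omega(\mu)$ (see also~\cite{ALT22}) and $\Omega(\log s)$. The portfolio of all positive integer vectors of length $N$ with sum at most $3N$ has at most $2^{3N}$ members, and one of them is exact. This gives $\Omega(\log\log k)$, and it still does so if each member is replaced by a permutation that sorts it. Portfolios can be padded with copies, so the largest of the three bounds applies.
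\end{proof}

\begin{theorem}
Every deterministic algorithm has competitive ratio $\Omega(\log k/\log\log k)$, even if one of the $k$ predictors is exact.
\end{theorem}
\begin{proof}
Let the portfolio consist of all vectors in $\{1,\dots,2N+1\}^N$, so that $k=(2N+1)^N$. Let the algorithm run, with no job finishing, until the first time $t$ at which some job $j^*$ has received $2N$ units. If this never happens, the algorithm has infinite cost when all sizes are $2N+1$.

Now set $p_j=\lceil e_j\rceil+1$ for every $j$. This is consistent with the run and with some predictor. Every remaining size lies in $[1,2)$, so $R=N$. The jobs other than $j^*$ have total size less than $(t-2N)+2N=t$, so $R^*\le1$. The ratio is therefore $\Omega(N)=\Omega(\log k/\log\log k)$.
\end{proof}

\section{Conclusion}

For total flow time, the cost of a portfolio of $k$ predictors is an additive $\Theta(\log\log k)$ in the competitive ratio. This is exponentially smaller than the known cost for covering and load balancing. The reason is that a randomized scheduler can detect most of its mistakes without being harmed by them, so it pays only for the logarithm of their number. Without randomization, the cost is $\Theta(\log k/\log\log k)$ when some predictor is exact.

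Several questions remain. For permutations, we do not know whether $\nu^2$ can be replaced by $\nu$. Our learners take time linear in $k$, and it would be useful to implement them efficiently for large structured model classes. Finally, the cost of a portfolio is open for weighted flow time and for parallel machines.

\begin{thebibliography}{99}
\bibitem{AGKP} K. Anand, R. Ge, A. Kumar and D. Panigrahi. Online algorithms with multiple predictions. ICML 2022.
\bibitem{ACEPS} A. Antoniadis, C. Coester, M. Eli\'a\v{s}, A. Polak and B. Simon. Mixing predictions for online metric algorithms. ICML 2023.
\bibitem{ABM} Y. Azar, A. Broder and M. Manasse. On-line choice of on-line algorithms. SODA 1993.
\bibitem{ALT21} Y. Azar, S. Leonardi and N. Touitou. Flow time scheduling with uncertain processing time. STOC 2021.
\bibitem{ALT22} Y. Azar, S. Leonardi and N. Touitou. Distortion-oblivious algorithms for minimizing flow time. SODA 2022.
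\bibitem{BL} L. Becchetti and S. Leonardi. Nonclairvoyant scheduling to minimize the total flow time on single and parallel machines. J. ACM 51(4), 2004.
\bibitem{BS} A. Blum and V. Srinivas. Competitive strategies to use ``warm start'' algorithms with predictions. SODA 2025.
\bibitem{DILMV} M. Dinitz, S. Im, T. Lavastida, B. Moseley and S. Vassilvitskii. Algorithms with prediction portfolios. NeurIPS 2022.
\bibitem{EKMM} M. Eli\'a\v{s}, H. Kaplan, Y. Mansour and S. Moran. Learning-augmented algorithms with explicit predictors. NeurIPS 2024.
\bibitem{GKLSY} A. Gupta, H. Kaplan, A. Lindermayr, J. Schl\"oter and S. Yingchareonthawornchai. Better late than never: online flow time scheduling with online estimates. arXiv:2609.07402, 2026.
\bibitem{GKPW} A. Gupta, A. Kumar, D. Panigrahi and Z. Wang. An optimal online algorithm for robust flow time scheduling. SODA 2026.
\bibitem{KP} B. Kalyanasundaram and K. Pruhs. Minimizing flow time nonclairvoyantly. J. ACM 50(4), 2003.
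\bibitem{LM} A. Lindermayr and N. Megow. Permutation predictions for non-clairvoyant scheduling. SPAA 2022.
\bibitem{LSSS} A. Lindermayr, G. Sch\"afer, J. Schl\"oter and L. Stougie. Online flow time minimization with gradually revealed jobs. ESA 2026.
\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2, 1988.
\bibitem{LW} N. Littlestone and M. Warmuth. The weighted majority algorithm. Information and Computation 108(2), 1994.
\bibitem{MV} M. Mitzenmacher and S. Vassilvitskii. Algorithms with predictions. In \emph{Beyond the Worst-Case Analysis of Algorithms}, Cambridge University Press, 2021.
\bibitem{MPT} R. Motwani, S. Phillips and E. Torng. Nonclairvoyant scheduling. Theoretical Computer Science 130(1), 1994.
\bibitem{Schrage} L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. Operations Research 16(3), 1968.
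\end{thebibliography}

\end{document}
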